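# Complexity Bounds for Directional Helmholtz Matrix-Vector Multiplication on a Volume Grid with Arbitrary Cluster Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniform grid of $N$ points in a cube with a fixed resolution of at least $2\pi$ points per wavelength, directional $\mathcal H^2$-matrices apply the Helmholtz matrix in $\mathcal O(N\log N)$ operations. We study what a free choice of cluster trees, blocks, ranks and bases can gain. We assume that compressed blocks are well separated, that they have a fixed small relative error, and that coupling matrices are applied as dense matrices. If the two clusters of every compressed block have comparable cardinality, the order $N\log N$ is optimal. Without this restriction, elongated clusters whose axis turns from level to level give $\mathcal O(N\sqrt{\log N})$ operations, and every choice of trees needs $\Omega(N\sqrt{\log N/\log\log N})$.

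**Keywords:** Helmholtz · Directional $\mathcal H^2$-matrix · Cluster tree · Lower bound

## 1 Introduction

Let $N$ be a power of 8 and let $P$ consist of the midpoints of $N$ congruent cubes subdividing $[-1,1]^3$. We study the cost of multiplying a vector by the matrix $A\in\mathbb C^{P\times P}$ with zero diagonal and entries

$$A[x,y]=f(x,y)=\frac{\exp(i\kappa|x-y|)}{4\pi|x-y|},\qquad 2\le\kappa\le\tfrac12N^{1/3}.\tag{1}$$

Directional methods for this task go back to [6, 12] and were developed in [1, 2, 5, 15]. Of and Watschinger [17] analyzed such a method for points filling a volume, and (1) includes their test example. With uniform octrees they obtain the complexity $\mathcal O(N+\kappa^3\log N)$, which is linear for $\kappa^3\lesssim N/\log N$. The logarithm comes from the coupling matrices alone.

The matrix format leaves much freedom that their method does not use. Bases can be recompressed algebraically [2, 3], and trees can be adapted to the geometry [21]. Plane waves can be replaced by other phases, as in butterfly algorithms [8, 16], which also fit the format [4]. Engquist and Zhao [13] bound the rank of the kernel on a fixed pair of domains from below. That does not say how many blocks are needed when the clusters may have any shape and may depend on $\kappa$. We know of no earlier superlinear lower bound for arbitrary cluster trees, and of no directional $\mathcal H^2$-matrix of cost $o(N\log N)$ for $\kappa\asymp N^{1/3}$.

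We give both. Suppose that the cardinalities of the two clusters in a compressed block differ by a factor of at most $2^B$, where $B$ lies between a constant and $\log_2N$. For a fixed small blockwise error, the least cost of a directional $\mathcal H^2$-matrix in the sense of Def. 1 lies, up to constants, between

$$N+\frac{\kappa^3\log\kappa}{\sqrt{B\log(2B)}}\qquad\text{and}\qquad N+\frac{\kappa^3\log\kappa}{\sqrt B}.$$

For bounded $B$, the estimate of [17] and its condition for linear complexity are therefore sharp. For unrestricted $B$, the optimal exponent of the logarithm is $1/2$. The lower bound concerns well separated blocks with dense coupling matrices. It does not apply to the multipole method with diagonal translation operators, for which linear complexity on volumes is known [9].

Section 2 derives the new method. Section 3 proves both bounds, and Sect. 4 returns to the example of [17].

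## 2 Derivation of a Directional Method with Rotating Clusters

A cluster can be stretched by a factor $\alpha$ along the line of sight without changing the order of the rank of a block. This divides the number of blocks by $\alpha$, but only within a cone of solid angle $\alpha^{-2}$. We give each of the roughly $\alpha^2$ cones its own level of the target tree, and compensate for the change of level by the size of the source cluster. Grids stretched along rays appear in [7], and the trade-off between the two cluster sizes is the butterfly principle [16].

### 2.1 The Matrix Format

A *cluster tree* is a finite rooted tree of non-empty subsets of $P$, with root $P$, in which the children of a non-leaf cluster partition it. A single child is allowed.

A *directional basis* assigns to each cluster $t$ a finite, possibly empty set of labels. Each label $\gamma$ has a matrix $L_{t,\gamma}$ with rows indexed by $t$ and at least one column. For each child $t'$ there must be a label $\gamma'$ and a *transfer matrix* $E_{t',\gamma}$ with $L_{t,\gamma}|_{t'}=L_{t',\gamma'}E_{t',\gamma}$.

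**Definition 1.** Fix $\eta>0$. A *directional $\mathcal H^2$-matrix* $\tilde A$ is given by a target tree and a source tree with directional bases, and by a partition of $P\times P$ into blocks $b=t\times s$ of target and source clusters. A block is either a *nearfield block* with $\tilde A|_b=A|_b$, or it is *admissible*, which means that

$$\max\{\operatorname{diam}t,\operatorname{diam}s\}\le\eta\operatorname{dist}(t,s)\tag{A1}$$

and $\tilde A|_b=L_{t,\gamma}A_bL_{s,\gamma'}^{\top}$ for two labels and a *coupling matrix* $A_b$.

- The *cost* of $\tilde A$ is the total number of entries of all coupling, nearfield and transfer matrices and of the matrices $L_{t,\gamma}$ at the leaves.
- $\tilde A$ is *$B$-balanced*, for $B\in\mathbb N$, if $2^{-B}\le\#t/\#s\le2^B$ for all admissible blocks.
- $\tilde A$ is *$\varepsilon$-accurate* if $\|(A-\tilde A)|_b\|_F\le\varepsilon\|A|_b\|_F$ for all blocks.

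This extends [4, Defs. 1.8 and 1.9] by allowing variable ranks and blocks whose clusters lie on different levels. Repeated matrices are counted with multiplicity. The cost thus measures the work of the usual three-phase multiplication, cf. [17, Remark 1].

Logarithms are to base 2. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $\eta$. Let $K$ be the power of two with $2\kappa\le K<4\kappa$. We rescale the cube to $[0,K]^3$, which multiplies $A$ by a constant. The wave number becomes $\kappa_0=2\kappa/K\in(\frac12,1]$, and the grid width becomes $h=KN^{-1/3}\le1$. We call the $K^3$ unit cubes *cells* and write $|t|:=h^3\#t$ for $t\subset P$.

### 2.2 Cluster Trees

We first choose axes $\omega_\mu$ and aspect ratios $\alpha_\mu$. The constants are not optimized.

**Lemma 1.** *For $B\ge5600$ there are unit vectors $\omega_\mu$ and numbers $\alpha_\mu$, $\mu\ge0$, with*

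$$\alpha_0=1,\qquad\frac{\alpha_{\mu+1}}{\alpha_\mu}\in\{1,2\},\qquad\alpha_\mu^2\asymp\min\{\mu+1,B\},\qquad|\omega_{\mu+1}-\omega_\mu|\le\frac1{\alpha_\mu},$$

*such that for every $n\ge11200$ and every unit vector $\omega$ there is an index $\nu$ with*

$$|\omega-\omega_\nu|\le\frac1{\alpha_\nu},\qquad0\le\frac n2-\nu\le1+\frac{\min\{n,B\}}{100}.\tag{2}$$

*Proof.* An $\alpha$-tour starts at the north pole and runs through $4\alpha$ equally spaced great circles through the poles, each in $7\alpha$ equal steps. It has $28\alpha^2$ steps of length at most $1/\alpha$, and every unit vector is within $1/\alpha$ of one of its points.

Let $\bar\alpha$ be the largest power of two with $5600\bar\alpha^2\le B$. We run 600 tours for each of $\alpha=1,2,4,\dots,\bar\alpha/2$ and then repeat the $\bar\alpha$-tour forever. Let $\omega_\mu$ be the position after $\mu$ steps, and let $\alpha_\mu$ be the parameter of the next step. The value $\alpha$ first occurs at $\mu=5600(\alpha^2-1)$, which gives the first group of assertions.

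For $\mu=\lfloor n/2\rfloor\ge5600$ we have $56\alpha_\mu^2\le\min\{n,B\}/100$. The $56\alpha_\mu^2$ steps before $\mu$ contain a complete tour, and (2) follows. ∎

On $\mathbb C^3$ we define the norms

$$\|z\|_\mu:=16^{-\mu}\big(|z\times\omega_\mu|+|z|/\alpha_\mu\big),$$

and we put $\rho_\mu:=\alpha_\mu16^\mu$. Lemma 1 yields $\|z\|_{\mu+1}\le\|z\|_\mu/8$. The real unit ball of $\|\cdot\|_\mu$ has volume $\asymp v_\mu:=\alpha_\mu16^{3\mu}$.

The *target tree* is built from nested nets, in the manner of Christ's dyadic cubes [10]. Let $\mathcal N_0$ be the set of cell centers. The clusters of *height* 0 are the point sets of the cells. For $\mu\ge1$ let $\mathcal N_\mu$ be a maximal subset of $\mathcal N_{\mu-1}$ with mutual $\|\cdot\|_\mu$-distances at least 1. Attach each point of $\mathcal N_{\mu-1}$ to a nearest point of $\mathcal N_\mu$ in this norm.

The cluster $t$ of height $\mu$ with *center* $z_t\in\mathcal N_\mu$ is the union of the clusters whose centers are attached to $z_t$. We set $\|\cdot\|_t:=\|\cdot\|_\mu$ and $r_t:=\rho_\mu$. The root has the first height $n_*$ with $16^{n_*}\ge4K$, where the net is a single point.

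The *source tree* is the octree of the cube $[0,\rho_{n_*}]^3$, without empty boxes. A cube $s$ of side $r_s=2^\mu$ has height $\mu$, midpoint $z_s$ and norm $\|z\|_s:=|z|/r_s$. Below the cells, both trees continue as octrees down to single points.

For clusters of height at least 0 in either tree let

$$\Omega_t(a):=\{z\in\mathbb C^3:\|z-z_t\|_t\le a\}.$$

We have $|z|\le r_t\|z\|_t$. A child $t'$ of height at least 0 satisfies $r_t\ge2r_{t'}$, $\|\cdot\|_t\le\frac12\|\cdot\|_{t'}$ and $\|z_{t'}-z_t\|_t\le1$. Hence

$$\Omega_{t'}(4)\subset\Omega_t(3),\qquad\Omega_{t'}(2)\subset\Omega_t(2),\qquad t\subset\Omega_t(2).\tag{3}$$

**Lemma 2.** *A target cluster of height $n$ has $\mathcal O(v_n/v_\mu)$ descendants of height $\mu$, for $0\le\mu\le n$. If $\rho_\mu\le K$, there are $\mathcal O(K^3/v_\mu)$ target clusters of height $\mu$, and each satisfies $16^{3\mu}\lesssim|t|\lesssim\rho_\mu^3$.*

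*Proof.* The open real $\|\cdot\|_\mu$-balls of radius $1/2$ around the points of $\mathcal N_\mu$ are disjoint. They lie within distance $\rho_\mu$ of $[0,K]^3$. Those that belong to descendants of a cluster $\tau$ lie in $\Omega_\tau(2)$. Comparing volumes gives both counts.

The upper bound on $|t|$ follows from (3). For the lower bound let $\mu\ge1$, and let $x$ be a cell center with $|x-z_t|<16^\mu/8$. Then $\|x-z_t\|_\mu<1/4$. The center $z'$ of its ancestor of height $\mu-1$ satisfies $\|x-z'\|_\mu\le2/8$. Thus $\|z'-z_t\|_\mu<1/2$, so $z'$ is attached to $z_t$ and the cell belongs to $t$. ∎

### 2.3 Partitioning of the Matrix

A *pair of stage $n$* consists of a target cluster $\tau$ of height $n$ and a source cube $\sigma$ of side $\rho_n$. Put $d_n:=8\alpha_n\rho_n$ and fix a sufficiently large constant $n_0=n_0(\eta)\ge11200$. We start with the pair of roots and treat a pair of stage $n$ as follows.

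1. If $n<n_0$, the pair is *near*.
2. If $n\ge n_0$ and $|z_\tau-z_\sigma|<d_n$, it is split into pairs of stage $n-1$, which are treated recursively.
3. Otherwise the pair is *far*. We choose $\nu$ by (2) for $\omega=(z_\tau-z_\sigma)/|z_\tau-z_\sigma|$. We split $\tau$ into its descendants $t$ of height $\nu$, and $\sigma$ into cubes $s$ of side $r_s=d_n/16^\nu$. The products $t\times s$ are the *far blocks of stage $n$*.

**Lemma 3.** *There are $\mathcal O(K^3/\alpha_n)$ far blocks of stage $n$. With $e:=(z_t-z_s)/|z_t-z_s|$, each satisfies* (A1) *and*

$$|z_t-z_s|\asymp d_n,\qquad|e-\omega_\nu|\lesssim1/\alpha_\nu,\qquad r_t,\,r_s\le d_n^{0.52}.\tag{4}$$

*If $B\ge B_0$ for a suitable constant $B_0$, then also $2^{-B}\le\#t/\#s\le2^B$.*

*Proof.* We have $0.49n-1\le\nu\le n/2$ and $\alpha_\nu^2\asymp\alpha_n^2\lesssim n$. For large $n_0$ this gives the last bound in (4). It also shows that $r_s$ is a power of two between 1 and $\rho_n$, so step 3 is well defined.

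A pair with $\rho_n>K$ is not far, since its centers have distance at most $\sqrt3\rho_n$. A far pair therefore has $\rho_n\le K$ and a parent pair that was split. Hence $d_n\le|z_\tau-z_\sigma|\lesssim d_n$. By (3), the vector $z_t-z_s$ differs from $z_\tau-z_\sigma$ by at most $3\rho_n=3d_n/(8\alpha_n)$. This proves (4), and (A1) follows for large $n_0$.

By Lemma 2 there are $\mathcal O\big((K^3/v_n)(d_n/\rho_n)^3\big)$ far pairs of stage $n$. Each has

$$\mathcal O\Big(\frac{v_n}{v_\nu}\,\frac{\rho_n^3}{r_s^3}\Big)=\mathcal O\Big(\frac{v_n\rho_n^3}{\alpha_nd_n^3}\Big)$$

blocks, which gives the count. Finally, Lemma 2, $|s|=r_s^3$ and (2) give

$$|\log(\#t/\#s)|\le12(n-2\nu)+\mathcal O(\log(2\alpha_n))\le0.24B+\mathcal O(\log B).$$

This is at most $B$ for $B\ge B_0$. ∎

All distances in near pairs are $\mathcal O(1)$, so these pairs split into $\mathcal O(K^3)$ pairs of cells. We subdivide both cubes of such a pair until their distance exceeds a large fixed multiple of their side, or until they contain single points. This produces $\mathcal O(1)$ blocks per cube and hence $\mathcal O(N)$ blocks in total, all with $\#t=\#s$. Single entries are nearfield blocks.

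The remaining near blocks satisfy (A1) and are of low frequency. On complex balls around the two centers, with radius twice the side, $f$ is holomorphic and bounded by $\mathcal O(1/\operatorname{dist}(t,s))$. Its Taylor polynomial of degree $m$ therefore has relative error $\mathcal O(2^{-m})$. The corresponding polynomial bases are exactly nested.

### 2.4 Kernel Approximation

Consider a far block of stage $n$. Write $d=d_n$, $u=x-z_t$, $v=y-z_s$ and $z_0=z_t-z_s$. With the bilinear dot product and $w^2:=w\cdot w$, define the real quadratic polynomials

$$\varphi(x):=\kappa_0\Big(e\cdot u+\frac{(u\times e)^2}{2|z_0|}\Big),\qquad\psi(y):=\kappa_0\Big(-e\cdot v+\frac{(v\times e)^2}{2|z_0|}\Big).\tag{5}$$

**Lemma 4.** *The function $f(x,y)\exp(-i\varphi(x)-i\psi(y))$ extends holomorphically to $\Omega_t(8)\times\Omega_s(8)$ and is $\mathcal O(1/d)$ there.*

*Proof.* The function $w\mapsto\sqrt{(z_0+w)^2}$ is holomorphic and of modulus $\asymp d$ for $|w|\le|z_0|/4$. For $w=u-v$ we have $|w|\le16d^{0.52}$, so Cauchy's estimates give

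$$\sqrt{(z_0+w)^2}=|z_0|+e\cdot w+\frac{(w\times e)^2}{2|z_0|}+\mathcal O(|w|^3/d^2).$$

The remainder is bounded. The only other non-constant term that is missing from (5) is $-(u\times e)\cdot(v\times e)/|z_0|$. By (4),

$$|u\times e|\lesssim|u\times\omega_\nu|+|u|/\alpha_\nu\le8\cdot16^\nu,\qquad|v|\le8d/16^\nu.$$

This term is therefore bounded as well. ∎

### 2.5 Transfer Operations

For a real quadratic polynomial $\varphi$ and a cluster $t$ we define $[\varphi]_t$ as follows. Expand $\varphi$ in the variable $(x-z_t)/r_t$, drop the constant term, and round the other nine coefficients down to integers.

Let $t$ be either cluster of a far block. Denote its height by $\nu$ and its phase in (5) by $\varphi$. Along a chain of descendants $t=t_\nu\supset\dots\supset t_0$ put

$$\varphi_{\nu+1}:=\varphi,\qquad\varphi_\mu:=[\varphi_{\mu+1}]_{t_\mu}.$$

The *labels* of $t_\mu$ are the phases $\varphi_\mu$ that arise in this way, each combined with one of the degrees $m$ and $m(\mu+1)$. A label represents the functions $\exp(i\varphi_\mu)\pi$, where $\pi$ is a polynomial of at most that degree. Coupling matrices use the degree $m$. The larger degree keeps errors from accumulating, as in variable order methods [19].

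Let $T_\mu$ be the Taylor projection of degree $m(\mu+1)$ at the center of $t_\mu$. The transfer matrix from $t_{\mu+1}$ to $t_\mu$ is the matrix of the map

$$\pi_{\mu+1}\mapsto\pi_\mu:=T_\mu\big[\exp(i(\varphi_{\mu+1}-\varphi_\mu))\,\pi_{\mu+1}\big].\tag{6}$$

It depends only on the label and the child. On a cell and its descendants, $\exp(i\varphi_0)\pi_0$ is evaluated exactly. This defines a directional basis for each tree.

**Lemma 5.** *A cluster $t_\mu$ has $\mathcal O(r_{t_\mu}^{5/2})$ labels. If $m$ exceeds a constant, then for every polynomial $\pi_\nu$ and all $x\in t_0$,*

$$\big|\exp(i\varphi_0(x))\pi_0(x)-\exp(i\varphi_\nu(x))\pi_\nu(x)\big|\lesssim(3/4)^mS,\qquad S:=\sup_{\Omega_t(4)}|\pi_\nu|.\tag{7}$$

*Proof.* Write $r=r_{t_\mu}$. On $\Omega_{t_\mu}(8)$, the difference $\varphi_{\mu+1}-\varphi_\mu$ has gradient $\mathcal O(r^{-1})$ and Hessian $\mathcal O(r^{-2})$. The radii grow geometrically. By (3), the same bounds therefore hold on $\Omega_{t_\mu}(4)$ for $\varphi_{\mu'}-\varphi_\mu$ with any $\mu'>\mu$. These differences are real at the center, so for a constant $C_1$,

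$$|\exp(i(\varphi_{\mu'}-\varphi_\mu))|\le C_1\quad\text{on }\Omega_{t_\mu}(4).\tag{8}$$

In (5), the gradient of the quadratic part is orthogonal to $e$. By (4),

$$|\nabla\varphi(z_{t_\mu})|=\kappa_0+\mathcal O(r_t^2/d^2)=\kappa_0+\mathcal O(1/r).$$

The linear coefficients of $\varphi_\mu$ thus form an integer vector of length $\kappa_0r+\mathcal O(1)$, which leaves $\mathcal O(r^2)$ possibilities. Since $d\ge r^{23/12}$, the six quadratic coefficients are integers of size $\mathcal O(1+r^2/d)=\mathcal O(r^{1/12})$. This proves the count.

Put $g_\mu:=\exp(i(\varphi_\nu-\varphi_\mu))\pi_\nu$, and let $\delta_\mu$ be the supremum of $|\pi_\mu-g_\mu|$ on $\Omega_{t_\mu}(3)$. If a holomorphic function is bounded by 1 on $\Omega_{t_\mu}(4)$, its homogeneous Taylor term of degree $j$ is bounded by $(3/4)^j$ on $\Omega_{t_\mu}(3)$. We apply this to the identity

$$\pi_\mu-g_\mu=T_\mu\big[\exp(i(\varphi_{\mu+1}-\varphi_\mu))(\pi_{\mu+1}-g_{\mu+1})\big]+(T_\mu g_\mu-g_\mu).$$

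With (3) and (8) we get

$$\delta_\mu\le4C_1\delta_{\mu+1}+3C_1(3/4)^{m(\mu+1)}S.$$

Since $\delta_\nu=0$, it follows that $\delta_0\le S\sum_{j\ge1}(4C_1(3/4)^m)^j$. This gives (7). ∎

## 3 Complexity Analysis

Theorem 1 bounds the cost of the construction. Theorem 2 is the lower bound for arbitrary trees, and Thm. 3 combines the two.

### 3.1 The Upper Bound

**Theorem 1.** *For $B\ge B_0$ and $0<\varepsilon\le\frac12$ there is a $B$-balanced directional $\mathcal H^2$-matrix with $|A[x,y]-\tilde A[x,y]|\le\varepsilon|A[x,y]|$ for all $x,y\in P$ and*

$$\operatorname{cost}(\tilde A)\lesssim\log^6(1/\varepsilon)\Big(N+K^3\sqrt{\log K}+\frac{K^3\log K}{\sqrt B}\Big).$$

*Proof.* On a far block let $g:=f\exp(-i[\varphi]_t-i[\psi]_s)$. Rounding changes each phase by a real constant plus $\mathcal O(1)$, so Lemma 4 holds for $g$ too. Let $g_m$ be the Taylor polynomial of $g$ of total degree $m$. On $\Omega_t(4)\times\Omega_s(4)$ we have $|g_m|\lesssim1/d$ and $|g-g_m|\lesssim2^{-m}/d$.

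The coefficients of $g_m$ form the coupling matrix, which has $\mathcal O(m^6)$ entries. We apply (7) first in $x$, for each $y\in\Omega_s(4)$, and then in $y$. The total error is $\mathcal O((3/4)^m/d)$. Since $|f|\asymp1/d$, a degree $m\asymp\log(1/\varepsilon)$ suffices.

By Lemmas 1 and 3, the number of far blocks is

$$\mathcal O\Big(\sum_{n\le n_*}\frac{K^3}{\alpha_n}\Big)=\mathcal O\Big(K^3\sqrt{\log K}+\frac{K^3\log K}{\sqrt B}\Big).$$

A labeled cluster of height $\mu\ge0$ has radius $2^\mu\le r\le K$. By Lemmas 1 and 2, each tree has $\mathcal O((\mu+1)K^3/r^3)$ such clusters, each with $\mathcal O(1)$ children. By Lemma 5 their transfer matrices have

$$\mathcal O\Big(m^6K^3\sum_{\mu\ge0}(\mu+1)^7\,2^{-\mu/2}\Big)=\mathcal O(m^6K^3)$$

entries in total. The $\mathcal O(N)$ clusters inside the cells have $\mathcal O(1)$ labels each. Together with the near blocks they contribute $\mathcal O(m^6N)$. ∎

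### 3.2 Plane Waves on Arbitrary Clusters

For the lower bound we need a measure of elongation that makes sense for any subset of $P$. We obtain it from superpositions of plane waves. We write $\|\cdot\|_p$ for Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|$ for the operator norm.

Fix a smooth function $\chi:\mathbb S^2\to[0,1]$ with $\chi=1$ for $\omega_3\ge\frac12$ and $\chi=0$ for $\omega_3\le\frac14$, where $\omega_3$ now denotes the third coordinate. Define $H:L^2(\mathbb S^2)\to\mathbb C^P$ and, for $t\subset P$, the operator $W_t$ by

$$(Hu)(x):=h^{3/2}\int_{\mathbb S^2}\chi(\omega)\exp(i\kappa_0\,\omega\cdot x)u(\omega)\,d\omega,\qquad W_t:=H^*1_tH.$$

We normalize the matrices as $F:=\frac{8\pi^2h^3}{i\kappa_0}A$ and $\tilde F:=\frac{8\pi^2h^3}{i\kappa_0}\tilde A$.

We use the following theorem of Frank and Sabin [14, Thm. 2, dimension 3, $q=2$]. If $(\mathcal Eu)(z)=\int_{\mathbb S^2}\exp(i\kappa_0\,\omega\cdot z)u(\omega)\,d\omega$, then as operators on $L^2(\mathbb R^3)$,

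$$\|g_1\mathcal E\mathcal E^*g_2\|_4\lesssim\|g_1\|_{L^4}\|g_2\|_{L^4}\qquad\text{for all }g_1,g_2\in L^4(\mathbb R^3).\tag{9}$$

By scaling, the constant is uniform in $\kappa_0\in(\frac12,1]$.

**Lemma 6.** *Let $t,s\subset P$ be arbitrary.*

(a) *If $z=x-y$ satisfies $z_3\ge|z|/2\ge1$, then $|(HH^*-F)[x,y]|\lesssim h^3|z|^{-2}$.*

(b) *If $t$ lies in the slab $\{x_3\in I\}$, where the interval $I$ has length $|I|\ge1$, then $\|W_t\|\lesssim|I|$.*

(c) $\operatorname{tr}W_t^4\lesssim|t|^2$.

(d) *Every orthogonal projection $R$ satisfies $\|1_tHRH^*1_s\|_8^8\le\operatorname{tr}(W_t^4RW_s^4R)$.*

*Proof.* (a) Stationary phase gives, uniformly in $\hat z=z/|z|$,

$$\int_{\mathbb S^2}\chi^2e^{i\kappa_0\omega\cdot z}d\omega=\frac{2\pi}{i\kappa_0|z|}\Big(\chi^2(\hat z)e^{i\kappa_0|z|}-\chi^2(-\hat z)e^{-i\kappa_0|z|}\Big)+\mathcal O(|z|^{-2}).$$

Here $\chi(\hat z)=1$ and $\chi(-\hat z)=0$.

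(b) On a horizontal grid plane, the values of $Hu$ are Fourier coefficients with respect to the variable $\kappa_0h(\omega_1,\omega_2)\in[-\pi,\pi]^2$. Since $\omega_3\ge\frac14$ on the support of $\chi$, Parseval's identity bounds their square sum by $\mathcal O(h\|u\|^2)$. The slab contains $\mathcal O(|I|/h)$ planes.

(c) Let $\tilde t$ be the union of the cubes of side $h$ centered at the points of $t$. It has volume $|t|$. The mean of $\exp(i\kappa_0\,\omega\cdot z)$ over such a cube is its value at the center times a factor $\beta(\omega)\in[\frac12,1]$. The Cauchy–Schwarz inequality gives

$$\langle W_tu,u\rangle\le\int_{\tilde t}|\mathcal E(\chi u/\beta)|^2.$$

Hence $\|W_t\|_4\le4\|1_{\tilde t}\mathcal E\mathcal E^*1_{\tilde t}\|_4\lesssim|t|^{1/2}$ by (9).

(d) By polar decomposition, the matrix has the same non-zero singular values as $W_t^{1/2}RW_s^{1/2}$. Consider the analytic family $W_t^{2\zeta}RW_s^{2\zeta}$, with powers taken on the finite-dimensional ranges. For $\operatorname{Re}\zeta=0$ its operator norm is at most 1. For $\operatorname{Re}\zeta=1$ its squared Frobenius norm is $\operatorname{tr}(W_t^4RW_s^4R)$. Complex interpolation of Schatten norms [20, Thm. 2.9] at $\zeta=\frac14$ gives the claim. ∎

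### 3.3 An Estimate Across Scales

Informally, Lemma 6(c) limits the set of rays along which the clusters of one size can be elongated. The next lemma discards the few rays that are favored by too many cluster sizes, and bounds the interaction of the two trees on the rest.

Let $\mathcal D_n$ be the set of dyadic subintervals of $[0,K)$ of length $2^n$, for $0\le n\le\log K$. For $I\in\mathcal D_0$ and $j\in\mathbb Z$, let $p_j(I)$ and $q_j(I)$ be positive semidefinite operators of finite rank, only finitely many of them non-zero. For a longer interval, define $p_j(I)$ and $q_j(I)$ as the averages over its unit subintervals. Put $a(I):=\sum_j(p_j(I)+q_j(I))$.

**Lemma 7.** *Let $\sum_{I\in\mathcal D_0}\operatorname{tr}a(I)\le M$ and $\lambda>0$. There are orthogonal projections $R_I$ such that for every $n$*

$$\sum_{I\in\mathcal D_n}|I|\operatorname{tr}(1-R_I)\le M/\lambda,\tag{10}$$

*and for every $r\in\mathbb Z$ and every set $J$ of at most $B$ consecutive values of $n$*

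$$\sum_{n\in J}\sum_{I\in\mathcal D_n}|I|\sum_{j+j'=3n+r}\operatorname{tr}\big(p_j(I)R_Iq_{j'}(I)R_I\big)\lesssim\lambda M\log(2B).\tag{11}$$

The projections are those of Cuculescu [11]. The square sum estimate in the proof is of a type known from non-commutative martingale transforms [18].

*Proof.* We proceed from long to short intervals. Let $R'_I:=R_{\hat I}$ for the parent $\hat I$ of $I$, and $R'_I:=1$ for $I=[0,K)$. Let $D_I$ be the spectral projection of $R'_Ia(I)R'_I$ for $(\lambda,\infty)$, and put $R_I:=R'_I-D_I$. Then $R_Ia(I)R_I\le\lambda$ and

$$\lambda\operatorname{tr}D_I\le\operatorname{tr}(R'_Ia(I))-\operatorname{tr}(R_Ia(I)).$$

After multiplication by $|I|$, the right-hand sides telescope. Hence

$$\sum_I|I|\operatorname{tr}D_I\le M/\lambda.\tag{12}$$

Since $1-R_I$ is the sum of the $D_{I'}$ with $I'\supset I$, this proves (10).

Fix $\theta\in\mathbb R$ and set

$$\Phi'_I:=R'_I\Big(\sum_je^{ij\theta}p_j(I)\Big)R'_I,\qquad\Phi_I:=R_I\Phi'_IR_I.$$

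Define $\Psi'_I$ and $\Psi_I$ in the same way from the $q_j$. By the Cauchy–Schwarz inequality,

$$\sum_j|\langle p_ju,v\rangle|\le\langle au,u\rangle^{1/2}\langle av,v\rangle^{1/2}.$$

Thus $\|\Phi_I\|,\|\Psi_I\|\le\lambda$. If $I$ has a parent, then $a(I)\le2a(\hat I)$ gives $\|\Phi'_I\|,\|\Psi'_I\|\le2\lambda$. The numbers

$$c_n(\theta):=\sum_{I\in\mathcal D_n}|I|\operatorname{tr}(\Phi_I\Psi_I)$$

satisfy $|c_n|\le\lambda M$, because $\|\Phi_I\|_1\le\operatorname{tr}a(I)$.

We next bound their variation. For $I\ne[0,K)$, the difference $\Phi'_I-\Phi_I=D_I\Phi'_I+R_I\Phi'_ID_I$ has trace norm at most $4\lambda\operatorname{tr}D_I$, and likewise for $\Psi$. Hence

$$|\operatorname{tr}(\Phi'_I\Psi'_I)-\operatorname{tr}(\Phi_I\Psi_I)|\le12\lambda^2\operatorname{tr}D_I.$$

The increments $\Delta\Phi_I:=\Phi'_I-\Phi_{\hat I}$ of two siblings sum to zero, as do the increments $\Delta\Psi_I$. It follows that

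$$\Big|c_n-c_{n+1}-\sum_{I\in\mathcal D_n}|I|\operatorname{tr}(\Delta\Phi_I\Delta\Psi_I)\Big|\le12\lambda^2\sum_{I\in\mathcal D_n}|I|\operatorname{tr}D_I.\tag{13}$$

The same argument applies with $\Phi^*$ in place of $\Psi$. Summing that version over $n$ and using (12) gives $\sum_I|I|\,\|\Delta\Phi_I\|_2^2\le13\lambda M$. The same bound holds for $\Psi$. Now (13) and the Cauchy–Schwarz inequality yield

$$\sum_n|c_n-c_{n+1}|\le25\lambda M.$$

The left-hand side of (11) equals

$$\frac1{2\pi}\int_0^{2\pi}e^{-ir\theta}\sum_{n\in J}c_n(\theta)e^{-3in\theta}\,d\theta.$$

Summation by parts bounds the inner sum by $26\lambda M\min\{B,|\sin(3\theta/2)|^{-1}\}$. Integration gives (11). ∎

### 3.4 The Lower Bound

**Theorem 2.** *There are $\varepsilon_0\in(0,\frac12]$ and $K_0$, depending only on $\eta$, with the following property. Let $K\ge K_0$ and $1\le B\le4\log K$. Let $\tilde A$ be a $B$-balanced, $\varepsilon_0$-accurate directional $\mathcal H^2$-matrix, and let $k_b$ be the rank of $\tilde A|_b$. Then*

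$$\sum_{b\text{ admissible}}k_b^2+\sum_{b\text{ nearfield}}\#b\ \gtrsim\ \frac{K^3\log K}{\sqrt{B\log(2B)}}.\tag{14}$$

*Proof.* **Step 1: test entries.** Fix a power of two $\Lambda\ge8\eta+6$ and a large constant $\ell_0$. A *scale* is an integer $\ell$ with $\ell_0\le\ell\le\log(K/\Lambda)$, and we write $d=2^\ell$. For large $K_0$ the number $L$ of scales is at least $\frac12\log K$.

For a dyadic interval $I$ of length $\Lambda d$ with midpoint $\xi$, and a dyadic square $Q\subset[0,K)^2$ of side $d$, put

$$X:=P\cap\big(Q\times[\xi+d,\xi+2d)\big),\qquad Y:=P\cap\big(Q\times[\xi-d,\xi)\big).$$

Let $U_\ell$ be the union of all these products $X\times Y$. Then $h^6\#U_\ell=K^3d^3/\Lambda$. On $U_\ell$, the difference $z=x-y$ satisfies $d\le|z|\le4d$ and $z_3\ge|z|/2$.

Suppose that an admissible block $b=t\times s$ meets one of these products. By (A1), its clusters have diameter at most $4\eta d$, and $|x-y|\asymp d$ throughout $b$. So $t$ and $s$ lie in the slab $\{x_3\in I\}$, and $b$ meets only $\mathcal O(1)$ products $X\times Y$ over all scales. With $m_b:=|t||s|/d^2$ we have

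$$\|F|_b\|_2^2\asymp m_b,\qquad\sum_bm_b\lesssim K^3d.\tag{15}$$

The sum runs over the admissible blocks meeting $U_\ell$, and the bound holds because these blocks are disjoint.

**Step 2: efficient scales.** Let $G:=C_2\sqrt{B\log(2B)}$, where the constant $C_2\ge4$ is chosen last. An admissible block meeting $U_\ell$ is *efficient* for $\ell$ if

$$|t||s|\ge Gd^3k_b^2.\tag{16}$$

Here $k_b\ge1$, since $\varepsilon_0<1$. A scale $\ell$ is *efficient* if its efficient blocks cover at least half of $U_\ell$.

If $\ell$ is not efficient, then half of $U_\ell$ is covered by blocks violating (16) and by nearfield entries. The squared ranks of those blocks and the number of those entries add up to at least $K^3/(2\Lambda G)$. Each block and each entry is counted for $\mathcal O(1)$ scales. Hence (14) follows once we show that at most $L/2$ scales are efficient.

**Step 3: operators attached to the trees.** A cluster has *class* $j\in\mathbb Z$ if $2^j\le|t|<2^{j+1}$. Regard clusters as sets, and let $t^*$ be the largest cluster of the same tree and class that contains $t$. Distinct sets $t^*$ of one tree and class are disjoint.

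Two clusters with the same $t^*$ intersect, since each has more than half of its points. They are therefore nested. This has two consequences:

- All clusters with the same $t^*$ contain a common point $x(t^*)$.
- The map $t\times s\mapsto(t^*,s^*)$ is injective on the blocks of the partition.

Fix a window $J$ of at most $B$ consecutive scales, with smallest element $\ell_1$. Put

$$w_j:=2^{-|j-3\ell_1/2|/(4B)},\qquad V_{t^*}:=W_{t^*}^4/|t^*|.$$

For $I\in\mathcal D_0$ let $p_j(I):=w_j\sum V_{t^*}$, where the sum runs over the target sets $t^*$ of class $j$ with $x(t^*)_3\in I$. Define $q_j(I)$ in the same way from the source tree.

We have $\sum_jw_j\lesssim B$, and $\operatorname{tr}V_{t^*}\lesssim|t^*|$ by Lemma 6(c). So Lemma 7 applies with $M\asymp BK^3$. We take $\lambda:=M/(\delta K^3)$ with a small constant $\delta$ and obtain projections $R_I$.

**Step 4: a consequence of low rank.** Let $\ell\in J$ be efficient, and let $U'$ be the part of $U_\ell$ covered by its efficient blocks. Then $\|F|_{U'}\|_2^2\asymp K^3d$.

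If $x_3$ and $y_3$ lie in the same dyadic interval $I$ of length $\Lambda d$, set $Z[x,y]:=(HR_IH^*)[x,y]$. Lemma 6(a), Lemma 6(b) and (10) give

$$\|(Z-F)|_{U'}\|_2^2\lesssim\frac{K^3}d+\sum_{|I|=\Lambda d}|I|^2\operatorname{tr}(1-R_I)\lesssim(d^{-2}+\delta)K^3d.$$

Accuracy and (15) give $\|(\tilde F-F)|_{U'}\|_2^2\lesssim\varepsilon_0^2K^3d$. We fix $\ell_0$, $\delta$ and $\varepsilon_0$, depending only on $\eta$, so that both error norms are at most $\frac15\|F|_{U'}\|_2$. Then the Frobenius inner product satisfies

$$|\langle\tilde F|_{U'},Z|_{U'}\rangle|\ge\tfrac12\|F|_{U'}\|_2^2\gtrsim K^3d.$$

Extend $\tilde F|_{b\cap U_\ell}$ by zero to $b$. It is a sum of $\mathcal O(1)$ submatrices of $\tilde F|_b$, so it has rank $\mathcal O(k_b)$. Its Schatten norm of order $8/7$ is therefore $\mathcal O(k_b^{3/8}m_b^{1/2})$. Duality of Schatten norms and Hölder's inequality give, with sums over the efficient blocks,

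$$K^3d\lesssim\sum_bk_b^{3/8}m_b^{1/2}\|Z|_b\|_8\le\Big(\sum_bm_b\Big)^{7/8}\Big(\sum_b\frac{k_b^3}{m_b^3}\|Z|_b\|_8^8\Big)^{1/8}.$$

The block $Z|_b$ is a submatrix of $1_{t^*}HR_IH^*1_{s^*}$, where $I$ is the interval of $b$. By (15) and Lemma 6(d),

$$K^3d\lesssim\sum_b\frac{k_b^3\,d^6}{(|t||s|)^2}\operatorname{tr}\big(V_{t^*}R_IV_{s^*}R_I\big).\tag{17}$$

**Step 5: summation.** Let the clusters of an efficient block have classes $j$ and $j'$, and put $r:=j+j'-3\ell$. By (16),

$$2^r\ge Gk_b^2/4\ge G/4\ge1.$$

The coefficient in (17) is thus $\mathcal O(G^{-3/2}2^{-r/2})$. Balance gives $|j-j'|\le B+1$, so

$$|j-\tfrac32\ell_1|+|j'-\tfrac32\ell_1|=\max\{|j+j'-3\ell_1|,\,|j-j'|\}\le3B+r.$$

Hence $w_jw_{j'}\ge\frac12\,2^{-r/(4B)}$.

Every trace of the form occurring in (17) is non-negative. The points $x(t^*)\in t$ and $x(s^*)\in s$ lie in the slab of $I$, and each pair $(t^*,s^*)$ occurs at most once. For given $I$, $j$ and $j'$, the traces in (17) therefore sum to at most

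$$\frac{|I|^2}{w_jw_{j'}}\operatorname{tr}\big(p_j(I)R_Iq_{j'}(I)R_I\big).$$

After division by $d$, every efficient $\ell\in J$ satisfies

$$K^3\lesssim G^{-3/2}\sum_{2^r\ge G/4}2^{-\frac r2+\frac r{4B}}\sum_{|I|=\Lambda d}|I|\sum_{j+j'=3\ell+r}\operatorname{tr}\big(p_j(I)R_Iq_{j'}(I)R_I\big).$$

We sum over these $\ell$ and apply (11) with $n=\ell+\log\Lambda$ and the shift $r-3\log\Lambda$. Since $\lambda M\lesssim B^2K^3$, the number of efficient scales in $J$ is

$$\mathcal O\big(G^{-2+1/(4B)}B^2\log(2B)\big)=\mathcal O\big(C_2^{-7/4}B\big).$$

Here we used that $(B\log(2B))^{1/(8B)}$ is bounded. The implied constant does not depend on $C_2$.

As $B\le8L$, at most $9L/B$ windows cover all scales. For large $C_2$, at most $L/2$ scales are efficient. ∎

Together, the two bounds give the main result.

**Theorem 3.** *Let $A$ be the matrix (1), and let $0<\varepsilon\le\varepsilon_0$ and $B_0\le B\le\log N$. The least cost $\mathcal C$ of a $B$-balanced, $\varepsilon$-accurate directional $\mathcal H^2$-matrix satisfies*

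$$N+\frac{\kappa^3\log\kappa}{\sqrt{B\log(2B)}}\ \lesssim\ \mathcal C\ \lesssim\ \log^6(1/\varepsilon)\Big(N+\frac{\kappa^3\log\kappa}{\sqrt B}\Big).$$

*The lower bound holds for all $1\le B\le\log N$.*

*Proof.* Every point of $P$ indexes a row of a nearfield block or of a leaf matrix, so $\mathcal C\ge N$. If $N\ge K^4$ or $K<K_0$, then $K^3\log K\lesssim N$. In this case the lower bound follows, and the upper bound follows from Thm. 1.

Otherwise $B\le4\log K$, and hence $\sqrt{\log K}\lesssim(\log K)/\sqrt B$. Theorem 1 again gives the upper bound. Theorem 2 gives the lower bound, because $A_b$ has at least $k_b^2$ entries. ∎

## 4 The Model Example

The experiments in [17, Sect. 4] use (1) with $\kappa=0.1\,N^{1/3}$ and $\eta=5$. For a fixed accuracy $\varepsilon\le\varepsilon_0$, Thm. 3 gives the following orders.

| Admissible blocks | Lower bound | Upper bound |
|---|---|---|
| $B$-balanced, $B\ge B_0$ fixed | $N\log N$ | $N\log N$ |
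| No restriction ($B=\log N$) | $N\sqrt{\log N/\log\log N}$ | $N\sqrt{\log N}$ |

The blocks of [17] pair boxes with equally many points, so the first lower bound applies to them. As long as the blocks stay balanced, no other cluster shapes, directions or bases remove the logarithm. Low rank factorization of the coupling matrices does not remove it either, since (14) counts only squared ranks. For general $\kappa$ in (1) and fixed $B\ge B_0$, linear cost is possible exactly when $\kappa^3\lesssim N/\log N$, which is the sufficient condition of [17].

The second row shows how much unbalanced blocks can gain. The statement is asymptotic: the constants in Sect. 2 are large, and we claim no practical speed-up. Whether the factor $\sqrt{\log\log N}$ can be removed from the lower bound remains open.

## References

1. Bebendorf, M., Kuske, C., Venn, R.: Wideband nested cross approximation for Helmholtz problems. Numer. Math. 130 (2015)
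2. Börm, S.: Directional $\mathcal H^2$-matrix compression for high-frequency problems. Numer. Linear Algebra Appl. 24 (2017)
3. Börm, S., Börst, C.: Hybrid matrix compression for high-frequency problems. arXiv:1809.04384
4. Börm, S., Börst, C., Melenk, J.M.: An analysis of a butterfly algorithm. Comput. Math. Appl. 74 (2017), arXiv:1703.01941
5. Börm, S., Melenk, J.M.: Approximation of the high-frequency Helmholtz kernel by nested directional interpolation. arXiv:1510.07189
6. Brandt, A.: Multilevel computations of integral transforms and particle interactions with oscillatory kernels. Comput. Phys. Commun. 65 (1991)
7. Brandt, A., Livshits, I.: Wave-ray multigrid method for standing wave equations. Electron. Trans. Numer. Anal. 6 (1997)
8. Candès, E., Demanet, L., Ying, L.: A fast butterfly algorithm for the computation of Fourier integral operators. Multiscale Model. Simul. 7 (2009)
9. Chew, W.C., Jin, J.M., Michielssen, E., Song, J. (eds.): Fast and Efficient Algorithms in Computational Electromagnetics. Artech House (2001)
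10. Christ, M.: A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. Colloq. Math. 60/61 (1990)
11. Cuculescu, I.: Martingales on von Neumann algebras. J. Multivariate Anal. 1 (1971)
12. Engquist, B., Ying, L.: Fast directional multilevel algorithms for oscillatory kernels. SIAM J. Sci. Comput. 29 (2007)
13. Engquist, B., Zhao, H.: Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. Comm. Pure Appl. Math. 71 (2018)
14. Frank, R.L., Sabin, J.: Restriction theorems for orthonormal functions, Strichartz inequalities, and uniform Sobolev estimates. Amer. J. Math. 139 (2017), arXiv:1404.2817
15. Messner, M., Schanz, M., Darve, E.: Fast directional multilevel summation for oscillatory kernels based on Chebyshev interpolation. J. Comput. Phys. 231 (2012)
16. Michielssen, E., Boag, A.: A multilevel matrix decomposition algorithm for analyzing scattering from large structures. IEEE Trans. Antennas Propag. 44 (1996)
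17. Of, G., Watschinger, R.: Complexity analysis of a fast directional matrix-vector multiplication. arXiv:2004.14229 (2020)
18. Randrianantoanina, N.: Non-commutative martingale transforms. J. Funct. Anal. 194 (2002)
19. Sauter, S.: Variable order panel clustering. Computing 64 (2000)
20. Simon, B.: Trace Ideals and Their Applications, 2nd edn. American Mathematical Society (2005)
21. Tetzner, J.M., Adrian, S.B.: Wideband directional $\mathcal H^2$-matrix compression for the electric field integral equation with geometry-adaptive cluster trees. arXiv:2609.19431 (2026)
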